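# A double trust regions SQP method without a penalty function or a filter: a sharp condition for stationarity of the whole sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Pu [Comput. Appl. Math., 31 (2012), pp. 407–432] proved that a subsequence of their SQP iterates approaches criticality, assuming among other things bounded Hessians and a uniformly full-rank Jacobian near the feasible set. We modify their method and treat the whole sequence. We assume that the objective is bounded below on the iterates, that first derivatives are bounded and uniformly continuous, and that the model Hessians satisfy $\sum 1/(1+\|B_k\|)=\infty$ over successful iterations. Full rank is replaced by $\|\nabla\|c\|\,\|\ge\psi(\|c\|)$ for small $\|c\|>0$, where $\psi$ is nondecreasing and $\int_0 dt/\psi(t)<\infty$. Then either the iterates become stationary for the constraint violation, or all late iterates lie arbitrarily close to arbitrarily accurate KKT points. The integral condition is sharp for every method with a prescribed bound on its steps, and the series condition is sharp for our method. For analytic constraints and bounded iterates, every feasible accumulation point that satisfies Abadie's constraint qualification is a KKT point.

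**Mathematical subject classification:** 65K05, 90C30, 90C55.

**Key words:** equality constrained optimization, trust-region, SQP, degenerate constraints, unbounded Hessian approximations, global convergence.

## 1 Introduction

This paper concerns the problem

$$\begin{cases}\min & f(x)\\ \text{s.t.} & c(x)=0,\end{cases}\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. We write $g=\nabla f$ and denote the Jacobian of $c$ by $A$. The case $m>n$ is allowed.

Zhu and Pu [21] solve (1.1) by a composite-step method with two trust regions. Like the methods of Bielschowsky and Gomes [4] and of Gould and Toint [13], it uses neither a penalty function nor a filter. Their main theorem provides one subsequence along which the constraints and the reduced gradient vanish. It needs bounded second derivatives, bounded model Hessians and a uniformly full-rank Jacobian near the feasible set. It also restricts the ratio of the two radii, excludes asymptotic infeasible stationarity, and requires a parameter to be sufficiently close to 1.

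Several stronger results are known. Liu and Yuan [18] avoid regularity assumptions and obtain a stationary limit point. Gonzaga, Karas and Vanti [12] show that all accumulation points of a filter method are stationary, under a constraint qualification. Gratton and Toint [14] bound the average residual of a method without a merit function or a filter, for Lipschitz derivatives and uniformly full rank. The complexity analyses of Bueno and Martínez [7] and of Li and Milz [17] rest on restoration steps of length $O(\|c\|)$. For augmented Lagrangian methods, Łojasiewicz-type conditions on the constraints are used in [2, 15], but these results concern outer iterates, each of which solves a nonlinear subproblem. Convergence to a single point is proved in [6, 20] under Łojasiewicz-type assumptions that also involve the objective.

Model Hessians may grow in the unconstrained theory of Powell [19]. The classical condition is $\sum_k1/(1+\max_{j\le k}\|B_j\|)=\infty$, and it yields a subsequence of vanishing gradients [10, Section 8.4]. The corresponding complexity is studied in [11].

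We ask how degenerate the constraints can be if the *whole* sequence is to become stationary, with no Łojasiewicz-type assumption on the objective. Suppose that the slope of $\|c\|$ is at least $\psi(\|c\|)$ for small $\|c\|$, with $\psi$ nondecreasing. Under the smoothness, boundedness and series assumptions A1–A3 below, the answer is the condition

$$\int_0\frac{dt}{\psi(t)}<\infty .\tag{1.2}$$

Theorem 1 shows that (1.2) suffices for a method that does not know $\psi$ and computes at most one trial step per iteration. Theorem 3 shows that, if (1.2) fails, no method with a prescribed bound on its steps can guarantee the same conclusion. The counterexample has $\inf\|c\|=0$ but no feasible point. We know of no earlier characterization of this kind.

Condition (1.2) is the Kurdyka–Łojasiewicz inequality [5, 16] for $\|c\|$ alone. It does not imply that Lagrange multipliers exist, and it holds on bounded sets for all analytic or semialgebraic constraints. When the slope is bounded away from zero and the derivatives are Hölder continuous, we also obtain a complexity bound that allows polynomially growing model Hessians (Theorem 2). These results concern a modified algorithm. We show by examples that Theorem 1 is false for the algorithm of [21].

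Section 2 describes the method and Section 3 analyzes it. Section 4 gives the sharpness results and the examples, and Section 5 concludes.

## 2 The algorithm

**2.1 Step computation.** All norms are Euclidean, and a subscript $k$ denotes evaluation at $x_k$. We put $\pi_k=\|A_k^Tc_k\|$ and

$$\sigma(x)\triangleq\frac{\|A(x)^Tc(x)\|}{\|c(x)\|}\qquad(c(x)\ne0),$$

so that $\sigma$ is the norm of the gradient of $\|c\|$.

The method keeps a tolerance $\epsilon_k>0$ and a multiplier radius $\Lambda_k>0$. They determine the permitted constraint violation

$$r_k\triangleq\epsilon_k^2/\Lambda_k ,\tag{2.1}$$

which replaces the $h$-set of [21]. The multiplier estimate and the optimality measure are

$$\lambda_k\in\arg\min_{\|\lambda\|\le\Lambda_k}\|g_k+A_k^T\lambda\|,\qquad \chi_k\triangleq\|g_k+A_k^T\lambda_k\|.\tag{2.2}$$

There are three types of iteration.

- **$c$-type.** We have $\|c_k\|>r_k$.
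- **$h$-type.** We have $\|c_k\|\le r_k$, and either
$$\chi_k\le\epsilon_k\tag{2.3}$$
or
$$\chi_k>\epsilon_k,\qquad \|c_k\|>r_k/2,\qquad \Lambda_k\sigma_k<8\|g_k\|.\tag{2.4}$$
- **$f$-type.** We have $\|c_k\|\le r_k$, and neither (2.3) nor (2.4) holds.

An $h$-type iteration only updates parameters. The other two types compute a step $s_k=n_k+t_k$ with a normal part $n_k$ and a tangential part $t_k$.

On a $c$-type iteration we require $\|n_k\|,\|t_k\|\le\Delta_k^c$ and

$$\delta_k^c\triangleq\|c_k\|-\|c_k+A_ks_k\|\ge\kappa_c\sigma_k\max\left\{\|s_k\|,\ \min\left(\Delta_k^c,\frac{\pi_k}{1+\|A_k\|^2}\right)\right\},\tag{2.5}$$

where $\kappa_c\in(0,1/2]$.

On an $f$-type iteration, let $B_k$ be a symmetric approximation of the Hessian of the Lagrangian, and put

$$\theta_k\triangleq\begin{cases}1,&\|c_k\|\le r_k/2,\\ \sigma_k^2/(1+\|A_k\|^2),&\|c_k\|>r_k/2,\end{cases}\qquad \zeta_k\triangleq\frac{\theta_k\epsilon_k}{4(1+\|B_k\|)} .$$

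Then $0<\theta_k\le1$. We require $\|n_k\|,\|t_k\|\le\Delta_k^f$ and

$$\delta_k^f\triangleq-g_k^Ts_k-\tfrac12\max(0,s_k^TB_ks_k)\ge\kappa_f\max\left\{\chi_k\|s_k\|,\ \epsilon_k\min(\Delta_k^f,\zeta_k)\right\},\tag{2.6}$$

$$\|c_k+A_ks_k\|\le r_k-\min\left(\frac{r_k}4,\frac{\epsilon_k\|s_k\|}{2\Lambda_k}\right),\tag{2.7}$$

where $\kappa_f\in(0,2/5]$. Asking for a decrease proportional to $\|s_k\|$ follows Absil, Mahony and Andrews [1].

Any SQP step that passes these tests may be used, for example one computed from the vertical and horizontal subproblems of [21]. Otherwise one takes the following *Cauchy step*. Let $n(\xi)=-\xi A_k^Tc_k/\pi_k$. On a $c$-type iteration, set

$$n_k=n(\xi),\qquad \xi=\min\left(\Delta_k^c,\frac{\pi_k}{1+\|A_k\|^2}\right),\qquad t_k=0 .$$

On an $f$-type iteration, set

$$d_k=-\frac{g_k+A_k^T\lambda_k}{\chi_k},\qquad q_k=-g_k^Td_k,\qquad \alpha_k=\min\left(\Delta_k^f,\frac{\epsilon_k\zeta_k}{q_k}\right),\qquad t_k=\alpha_kd_k .$$

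Take $n_k=0$ if $\|c_k\|\le r_k/2$, and $n_k=n(\xi)$ with $\xi=2q_k\alpha_k/(\Lambda_k\sigma_k)$ otherwise. Lemma 1 shows that these steps are admissible.

**2.2 Step acceptance.** Fix $\eta\in(0,1)$. A $c$-type iteration is *successful* if

$$\|c_k\|-\|c(x_k+s_k)\|\ge\eta\delta_k^c .\tag{2.8}$$

An $f$-type iteration is *successful* if

$$f_k-f(x_k+s_k)\ge\eta\delta_k^f\qquad\text{and}\qquad\|c(x_k+s_k)\|\le r_k .\tag{2.9}$$

In both cases the radius $\Delta$ belonging to the type of the iteration is updated by

$$\Delta_{k+1}=\begin{cases}\min(\tau_1\Delta_k,\hat\Delta)&\text{after a success},\\ \tau_2\Delta_k&\text{after a failure},\end{cases}\tag{2.10}$$

where $0<\tau_2<1\le\tau_1$. The other radius does not change.

**2.3 The algorithm.** Quantities that are not explicitly updated keep their values.

**Algorithm 1.**

**Step 0:** Choose $x_0$, $\epsilon_0,\Lambda_0>0$, $\Delta_0^c,\Delta_0^f\in(0,\hat\Delta]$, $\beta\in(0,1)$ and the constants above. Set $k=0$.

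**Step 1:** Compute (2.2) and determine the type of the iteration. Stop if it is $c$-type and $\pi_k=0$.

**Step 2:** ($h$-type iteration) If (2.3) holds, set $\epsilon_{k+1}=\beta\epsilon_k$. If (2.4) holds, set $\Lambda_{k+1}=\Lambda_k/\beta$.

**Step 3:** ($c$-type iteration) Compute $s_k$ satisfying (2.5). Set $x_{k+1}=x_k+s_k$ if (2.8) holds. Update $\Delta_k^c$ by (2.10).

**Step 4:** ($f$-type iteration) Compute $s_k$ satisfying (2.6) and (2.7). Set $x_{k+1}=x_k+s_k$ if (2.9) holds. Update $\Delta_k^f$ by (2.10).

**Step 5:** Choose $B_{k+1}$, increase $k$ by one and return to Step 1.

**Remarks.** i) No relation between the two radii is assumed, and $\beta$ is arbitrary. ii) The direction $d_k$ need not lie in the null space of $A_k$. The bound in (2.2) prevents tiny singular values from hiding a descent direction. iii) Problem (2.2) is dual to the steepest descent problem for an exact penalty function at a feasible point, and (2.4) resembles the steering rules of [8]. However, the algorithm never evaluates a combination of $f$ and $\|c\|$.

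## 3 Global convergence

Let $\mathcal F$, $\mathcal C$ and $\mathcal H$ be the sets of iterations of the three types. Let $\mathcal S\subset\mathcal F\cup\mathcal C$ be the set of successful iterations, and let $\mathcal X$ be the union of $\{x_0\}$ and all the segments $[x_k,x_k+s_k]$.

**Assumptions A**

**A1.** We have $\|g\|,\|A\|\le\kappa$ on $\mathcal X$. There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
$$\max\{\|g(x)-g(y)\|,\|A(x)-A(y)\|\}\le\omega(\ell)$$
whenever $x$ and $y$ are joined in $\mathcal X$ by a polygonal line of length at most $\ell$.

**A2.** If $\mathcal S$ is infinite, then $\sum_{k\in\mathcal S}1/(1+\|B_k\|)=\infty$.

**A3.** The sequence $\{f_k\}$ is bounded below.

**A4.** There are $\kappa_h>0$ and a nondecreasing $\psi:(0,\kappa_h]\to(0,\infty)$ with $\int_0^{\kappa_h}dt/\psi(t)<\infty$ such that, for $x\in\mathcal X$,
$$0<\|c(x)\|\le\kappa_h\ \Longrightarrow\ \sigma(x)\ge\psi(\|c(x)\|).\tag{3.1}$$

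A1 holds if $g$ and $A$ are bounded and uniformly continuous on $\mathcal X$. Assumptions A of [21], imposed on the present iterates, imply A1–A4 with a linear $\omega$, bounded $B_k$ and a constant $\psi$.

**Definition 1.** *A point $\bar x$ is an* infeasible stationary point *if $c(\bar x)\ne0$ and $A(\bar x)^Tc(\bar x)=0$. A feasible point $\bar x$ is a* KKT point *if $g(\bar x)+A(\bar x)^T\lambda=0$ for some $\lambda$. It is* asymptotically critical *if there are $y_j\to\bar x$ and $\mu_j\in\mathbb R^m$ with*
$$g(y_j)+A(y_j)^T\mu_j\to0,\qquad \|\mu_j\|\,\|c(y_j)\|\to0 .\tag{3.2}$$

Condition (3.2) implies the complementary approximate KKT condition of [2]. The usual quadratic penalty argument shows that it holds at every local minimizer.

We first check that the algorithm is well defined.

**Lemma 1.** *The Cauchy steps satisfy the requirements of Section 2.1.*

**Proof.** We omit the index $k$. For $0\le\xi\le\pi/(1+\|A\|^2)$,
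$$\|c+An(\xi)\|^2\le\|c\|^2-2\xi\pi+\xi^2\|A\|^2\le\|c\|^2-\xi\pi ,$$
and therefore
$$\|c\|-\|c+An(\xi)\|\ge\sigma\xi/2 .\tag{3.3}$$
This proves (2.5).

Now consider an $f$-type iteration. The optimality condition of (2.2) says that $\lambda$ maximizes $\lambda^TAd$ over the ball of radius $\Lambda$. Since $g=-\chi d-A^T\lambda$, we get
$$q=\chi+\Lambda\|Ad\|,\qquad \epsilon<\chi\le q\le\|g\| .$$
Thus $\|At\|=(q-\chi)\alpha/\Lambda$. The definition of $\alpha$ gives
$$\epsilon\min(\Delta^f,\zeta)\le q\alpha\le\theta\Lambda r/4,\qquad \|B\|\alpha\le q/4 .\tag{3.4}$$

If $\|c\|\le r/2$, then $n=0$ and $\|c+As\|\le r/2+r/4-\chi\alpha/\Lambda$.

If $\|c\|>r/2$, then (3.4) gives $\xi\le\theta r/(2\sigma)\le\pi/(1+\|A\|^2)$. Hence $\|c+An\|\le r-q\alpha/\Lambda$ by (3.3). Since (2.4) fails, $\Lambda\sigma\ge8\|g\|$, so $\xi\le q\alpha/(4\|g\|)\le\alpha/4$.

In both cases the trust-region bounds hold, and
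$$\|c+As\|\le r-\chi\alpha/\Lambda,\qquad \|s\|\le\tfrac54\alpha,\qquad |g^Tn|\le\tfrac14q\alpha .$$
The first two inequalities imply (2.7). Finally, by (3.4),
$$\delta^f\ge q\alpha\left(1-\tfrac14-\tfrac{25}{128}\right)\ge\tfrac12q\alpha\ge\tfrac25\max\{\chi\|s\|,\ \epsilon\min(\Delta^f,\zeta)\},$$
which proves (2.6). □

A *stage* is a maximal run of consecutive iterations with the same pair $(\epsilon_k,\Lambda_k)$. Each $h$-type iteration ends a stage. Let $r^{(j)}$ be the value of $r_k$ in stage $j=0,1,\dots$, and put $r^{(-1)}=u\triangleq\max(\|c_0\|,r_0)$. By Step 2,
$$\beta^2r^{(j-1)}\le r^{(j)}\le\beta r^{(j-1)}\qquad(j\ge1).\tag{3.5}$$

**Lemma 2.** *In each stage the $c$-type iterations precede all others. From stage $j$ onwards, $\|c_k\|\le r^{(j-1)}$. Moreover, with both sums taken over the successful $c$-type iterations of stage $j$,*
$$\eta\kappa_c\sum\sigma_k\|s_k\|\le\sum\left(\|c_k\|-\|c_{k+1}\|\right)\le r^{(j-1)} .\tag{3.6}$$

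**Proof.** Stage $j$ starts with $\|c_k\|\le r^{(j-1)}$. A $c$-type iteration does not increase $\|c_k\|$, and an $f$-type iteration preserves $\|c_k\|\le r^{(j)}$. This proves the first two statements. The third follows from (2.5), (2.8) and telescoping. □

The next lemma gives radii that guarantee success. They do not depend on $B_k$, which is why A2 needs no running maximum.

**Lemma 3.** *Suppose that A1 holds. An iteration $k\in\mathcal C$ is successful if*
$$\omega(2\Delta_k^c)\le(1-\eta)\kappa_c\sigma_k .$$
*An iteration $k\in\mathcal F$ is successful if*
$$\Delta_k^f\le\frac{\epsilon_k}4\qquad\text{and}\qquad\omega(2\Delta_k^f)\le\epsilon_k\min\left(\frac1{2\Lambda_k},(1-\eta)\kappa_f\right).$$

**Proof.** By A1, the errors in the linearizations of $f$ and $c$ along $s_k$ are at most $e_k=\omega(\|s_k\|)\|s_k\|$. In the first case (2.5) gives $e_k\le(1-\eta)\delta_k^c$, and (2.8) follows.

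In the second case $\|s_k\|\le\epsilon_k/2$, so $e_k\le\epsilon_k\|s_k\|/(2\Lambda_k)\le r_k/4$. Hence (2.7) gives $\|c(x_k+s_k)\|\le r_k$. Also $e_k\le(1-\eta)\delta_k^f$ by (2.6), and so
$$f_k-f(x_k+s_k)\ge-g_k^Ts_k-e_k\ge\delta_k^f-e_k\ge\eta\delta_k^f .\qquad\square$$

**Lemma 4.** *Suppose that A1–A3 hold. Then each stage contains finitely many $f$-type iterations.*

**Proof.** Suppose that a stage with parameters $(\epsilon,\Lambda)$ contains infinitely many. By Lemma 2, all late iterations are then $f$-type. By Lemma 3 and (2.10), $\Delta_k^f$ is bounded away from zero, so infinitely many of these iterations are successful.

If $\|c_k\|>r_k/2$ on such an iteration, then $\sigma_k\ge8\|g_k\|/\Lambda\ge8\epsilon/\Lambda$. Thus $\theta_k$ is also bounded away from zero. By (2.6) and (2.9), there is $\gamma>0$ such that
$$f_k-f_{k+1}\ge\frac{\gamma}{1+\|B_k\|}$$
for all large $k\in\mathcal S$. A2 now gives $f_k\to-\infty$, contrary to A3. □

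We next treat the case of finitely many $h$-type iterations. Here and in Theorem 1, the passage from a subsequence to the whole sequence adapts the classical path-length argument [10, Theorem 6.4.6].

**Lemma 5.** *Suppose that A1–A3 hold, that the algorithm does not stop, and that $|\mathcal H|<\infty$. Then $\|c_k\|$ has a positive limit and $\pi_k\to0$.*

**Proof.** By Lemmas 2 and 4, the last stage consists only of $c$-type iterations. In this stage $\|c_k\|$ is nonincreasing and exceeds a fixed $r>0$.

Suppose that $\sigma_k\ge\delta>0$ for all large $k$. Then $\pi_k\ge\delta r$, and $\Delta_k^c$ is bounded away from zero by Lemma 3. Infinitely many iterations are therefore successful, and by (2.5) each of them reduces $\|c_k\|$ by a fixed amount. This is impossible, so $\liminf\sigma_k=0$.

Fix $\delta>0$. For large $k$, let $j\ge k$ be the first index with $\sigma_j\le\delta$. By (3.6), the length of the path from $x_k$ to $x_j$ satisfies
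$$\ell_k\le\frac1\delta\sum_{i\in\mathcal S,\ i\ge k}\sigma_i\|s_i\|\to0 .$$
A1 gives $\pi_k\le\pi_j+u\,\omega(\ell_k)+\kappa^2\ell_k$. Since $\pi_j\le\delta u$, we get $\limsup\pi_k\le\delta u$, and $\delta$ is arbitrary. □

The next two lemmas treat the case of infinitely many $h$-type iterations.

**Lemma 6.** *Suppose that A1 and A4 hold and that $|\mathcal H|=\infty$. Then $c_k\to0$, $\epsilon_k\to0$, and infinitely many $h$-type iterations satisfy (2.3). If $\psi$ is constant, then $\Lambda_k$ is eventually constant.*

**Proof.** By (3.5) and Lemma 2, $r_k\to0$ and $c_k\to0$. Let $k\in\mathcal H$ satisfy (2.4) and $r_k\le\kappa_h$. Then
$$\psi(r_k/2)\le\sigma_k<\frac{8\kappa}{\Lambda_k}=\frac{8\kappa r_k}{\epsilon_k^2}.\tag{3.7}$$
As $\psi$ is nondecreasing, $t/\psi(t)\le\int_0^tds/\psi(s)\to0$ when $t\to0$. If there are infinitely many such $k$, then (3.7) gives $\epsilon_k\to0$. Otherwise infinitely many $k\in\mathcal H$ satisfy (2.3), and again $\epsilon_k\to0$.

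The tolerance changes only on $h$-type iterations satisfying (2.3), so these are infinitely many in either case. If $\psi$ is constant, the first two inequalities of (3.7) bound $\Lambda_k$ at every late increase. □

**Lemma 7.** *Suppose that A1, A3 and A4 hold and that $|\mathcal H|=\infty$. Then $f_k$ converges, and*
$$\sum_{k\in\mathcal C\cap\mathcal S}\|s_k\|<\infty,\qquad\sum_{k\in\mathcal F\cap\mathcal S}\chi_k\|s_k\|<\infty .\tag{3.8}$$

**Proof.** Every stage is finite. Consider a stage $j\ge1$ with $r^{(j-1)}\le\kappa_h$. On its $c$-type iterations $r^{(j)}<\|c_k\|\le\kappa_h$, so $\sigma_k\ge\psi(r^{(j)})$. By (3.6), (3.5) and the monotonicity of $\psi$, the accepted $c$-type steps of this stage have total length at most
$$\frac{r^{(j)}}{\eta\kappa_c\beta^2\,\psi(r^{(j)})}\le\frac1{\eta\kappa_c\beta^2(1-\beta)}\int_{r^{(j+1)}}^{r^{(j)}}\frac{dt}{\psi(t)} .$$
Summing over $j$ proves the first part of (3.8).

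An accepted $c$-type step changes $f$ by at most $\kappa\|s_k\|$. Hence
$$\sum_{k\in\mathcal F\cap\mathcal S}(f_k-f_{k+1})\le f_0-\inf_kf_k+\kappa\sum_{k\in\mathcal C\cap\mathcal S}\|s_k\|<\infty .\tag{3.9}$$
Thus $\sum|f_{k+1}-f_k|<\infty$. The second part of (3.8) follows from (3.9), (2.6) and (2.9). □

The last lemma relates asymptotic criticality to the KKT conditions. Let $\Omega$ be the feasible set. Abadie's constraint qualification at $\bar x\in\Omega$ means that the tangent cone to $\Omega$ at $\bar x$ equals $\ker A(\bar x)$. The singular value estimate in the proof is related to the results of Behling and Iusem [3].

**Lemma 8.** *An asymptotically critical point $\bar x$ is a KKT point in each of the following cases:*

*(a) near $\bar x$, the Jacobian is Lipschitz continuous and $\operatorname{dist}(x,\Omega)\le\kappa_e\|c(x)\|$ for some $\kappa_e>0$;*

*(b) $c$ is real analytic near $\bar x$, and Abadie's constraint qualification holds at $\bar x$.*

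**Proof.** (a) Let $z\in\Omega$ be near $\bar x$, and let $d$ be a unit vector orthogonal to $\ker A(z)$. Let $w_t$ be a point of $\Omega$ nearest to $z+td$. Then $\|w_t-z\|\le2t$ and $A(z)(w_t-z)=o(t)$, so $d^T(w_t-z)=o(t)$. It follows that
$$t-o(t)\le\operatorname{dist}(z+td,\Omega)\le\kappa_e\,t\,\|A(z)d\|+o(t).$$
Hence all nonzero singular values of $A(z)$ are at least $1/\kappa_e$.

Take $y_j,\mu_j$ as in (3.2), and let $z_j$ be a point of $\Omega$ nearest to $y_j$. Then $z_j\to\bar x$ and $\|\mu_j\|\,\|z_j-y_j\|\to0$, so $g(z_j)+A(z_j)^T\mu_j\to0$. Projecting $\mu_j$ onto the range of $A(z_j)$ leaves $A(z_j)^T\mu_j$ unchanged. The projected vectors are bounded by the singular value estimate, and any of their limit points is a multiplier at $\bar x$.

(b) Let $\hat c$ consist of components of $c$ whose gradients at $\bar x$ form a basis of the row space of $A(\bar x)$. Near $\bar x$, the set $M=\{\hat c=0\}$ contains $\Omega$ and is an analytic graph over $N=\ker A(\bar x)$. Write its points as $\Phi(z)=\bar x+z+O(\|z\|^2)$ with $z\in N$.

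Suppose that some $c_i\circ\Phi$ does not vanish identically near $0$. Let $P\neq0$ be its homogeneous Taylor term of lowest degree. For each $d\in N$, Abadie's condition provides $t_j\downarrow0$ and feasible points $\Phi(z_j)$ with $z_j/t_j\to d$. Dividing $c_i(\Phi(z_j))=0$ by $t_j^{\deg P}$ gives $P(d)=0$. Thus $P=0$, a contradiction.

Therefore $\Omega=M$ near $\bar x$. Since $\hat c$ is a submersion there, $\operatorname{dist}(x,\Omega)\le\kappa_e\|\hat c(x)\|\le\kappa_e\|c(x)\|$, and (a) applies. □

We can now prove the main theorem.

**Theorem 1.** *Suppose that A1–A4 hold and that Algorithm 1 does not stop at an infeasible stationary point. Then exactly one of the following holds.*

*(i) $\|c_k\|$ has a positive limit and $A_k^Tc_k\to0$. Every accumulation point of $\{x_k\}$ is an infeasible stationary point.*

*(ii) $c_k\to0$, $f_k$ converges, and there are indices $j=j(k)\ge k$ such that*
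$$\lim_{k\to\infty}\Big(\|x_{j}-x_k\|+\|g_{j}+A_{j}^T\lambda_{j}\|+\|\lambda_{j}\|\,\|c_{j}\|\Big)=0 .\tag{3.10}$$
*Every accumulation point of $\{x_k\}$ is asymptotically critical.*

*If $\psi$ is constant, then in case (ii) the multipliers $\lambda_k$ are bounded,*
$$\lim_{k\to\infty}\,(g_k+A_k^T\lambda_k)=0,\tag{3.11}$$
*and every accumulation point is a KKT point.*

**Proof.** If $|\mathcal H|<\infty$, Lemma 5 gives (i). Let $|\mathcal H|=\infty$. By Lemmas 6 and 7, $c_k\to0$, $f_k$ converges, and the tails
$$T_k=\sum_{i\in\mathcal C\cap\mathcal S,\ i\ge k}\|s_i\|,\qquad U_k=\sum_{i\in\mathcal F\cap\mathcal S,\ i\ge k}\chi_i\|s_i\|$$
tend to zero. Put $\gamma_k=\epsilon_k+\sqrt{U_k}$, so that $\gamma_k\to0$.

Let $j=j(k)$ be the first index $j\ge k$ with $\|c_j\|\le r_j$ and $\chi_j\le\gamma_k$. It exists because, by Lemma 6, some later $h$-type iteration satisfies (2.3). Every $f$-type iteration $i$ with $k\le i<j$ has $\chi_i>\gamma_k$. The path from $x_k$ to $x_j$ therefore has length
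$$\ell_k\le T_k+U_k/\gamma_k\le T_k+\sqrt{U_k}\to0 .$$
Moreover, $\|\lambda_j\|\,\|c_j\|\le\Lambda_jr_j=\epsilon_j^2\le\epsilon_k^2$. This proves (3.10). If a subsequence of $\{x_k\}$ converges to $\bar x$, the corresponding pairs $(x_{j(k)},\lambda_{j(k)})$ satisfy (3.2).

If $\psi$ is constant, then $\Lambda_k=\bar\Lambda$ for large $k$ by Lemma 6. The vector $\lambda_{j(k)}$ is then admissible in (2.2) at iteration $k$, so
$$\chi_k\le\|g_k+A_k^T\lambda_{j(k)}\|\le\gamma_k+(1+\bar\Lambda)\,\omega(\ell_k)\to0 .$$
This is (3.11). The last assertion follows because $\{\lambda_k\}$ is bounded. □

If $Z_k$ is an orthonormal basis matrix of $\ker A_k$, then $\|Z_k^Tg_k\|\le\chi_k$. Case (i) corresponds to the situation that [21] excludes by hypothesis. Under the assumptions of [21], Algorithm 1 therefore gives $c_k\to0$ and $Z_k^Tg_k\to0$ along the whole sequence.

For a large class of constraints, A4 holds automatically.

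**Corollary 1.** *Let $f$ be any $C^1$ function. Let $c$ be $C^1$ and, on each ball, definable in an o-minimal structure; for instance, $c$ may be real analytic or semialgebraic. Suppose that A2 holds and that Algorithm 1 generates a bounded infinite sequence. Then either all accumulation points are infeasible stationary, or all are asymptotically critical. In the second case, if $c$ is analytic, each accumulation point that satisfies Abadie's constraint qualification is a KKT point.*

**Proof.** The set $\mathcal X$ lies in an open ball $V$, so A1 and A3 hold. We use the following theorem of Kurdyka [16, Theorem 1]. If $\varphi$ is a positive definable $C^1$ function on a bounded open set, then there are $\gamma,\rho>0$ and a positive, strictly increasing, definable $C^1$ function $\Psi$ such that $\|\nabla(\Psi\circ\varphi)\|\ge\gamma$ wherever $\varphi<\rho$.

Applied to $\varphi=\|c\|$ on $\{x\in V:c(x)\neq0\}$, it gives $\sigma\ge\gamma/\Psi'(\|c\|)$ for small $\|c\|$. The definable function $\Psi'$ is positive and monotone near $0$. If it is nonincreasing there, A4 holds with $\psi=\gamma/\Psi'$. Otherwise it is bounded there, and A4 holds with a constant $\psi$. Theorem 1 and Lemma 8 complete the proof. □

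We close this section with a complexity bound, in which the Jacobian may still be rank deficient. Let $i_k$ be the number of successful iterations before iteration $k$.

**Theorem 2.** *Suppose that A3 holds, that A1 holds with $\omega(t)=Lt^\nu$ and $\nu\in(0,1]$, and that $\sigma_k\ge\kappa_\sigma>0$ whenever $c_k\ne0$. Suppose also that $1+\|B_k\|\le\kappa_B(1+i_k)^p$ with $p\in[0,1)$. Then for every $0<\varepsilon\le\min(1,\epsilon_0)$ there is an index*
$$K\le C\left(\varepsilon^{-(1+\nu)/\nu}+\varepsilon^{-2/(1-p)}\right)$$
*with $\|g_K+A_K^T\lambda_K\|\le\varepsilon$, $\|c_K\|\le\varepsilon^2/\Lambda_0$ and $\|\lambda_K\|\le C$. The constant $C$ depends only on the constants above, the parameters of the algorithm, $\|c_0\|$ and $f_0-\inf_kf_k$.*

**Proof.** Below, $C$ denotes various constants of this kind. A2 and A4 hold, and the bound on $\sigma_k$ excludes both termination and the conclusion of Lemma 5. Thus $|\mathcal H|=\infty$. By (2.4), $\Lambda_k\le\max\{\Lambda_0,8\kappa/(\beta\kappa_\sigma)\}$.

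Let $K$ be the first $h$-type iteration that satisfies (2.3) and $\epsilon_K\le\varepsilon$. It exists by Lemma 6 and has the three stated properties. For $k\le K$ we have $\epsilon_k\ge\beta\varepsilon$. Hence at most $C(1+\log(1/\varepsilon))$ of these iterations are $h$-type. Lemma 3 and (2.10) give, for $k\le K$,
$$\Delta_k^c\ge1/C,\qquad \Delta_k^f\ge\varepsilon^{1/\nu}/C .\tag{3.12}$$
In addition, $r_k\ge\varepsilon^2/C$, and $\theta_k\ge1/C$ on $f$-type iterations.

Let $N_c$ and $N_f$ count the successful $c$-type and $f$-type iterations before $K$, and let $N=N_c+N_f$. Summing (3.6) over all stages shows that the accepted $c$-type steps have total length at most $C$, and that their reductions of $\|c\|$ add up to at most $C$. By (2.5), each one before $K$ reduces $\|c\|$ by at least $\varepsilon^2/C$. Hence $N_c\le C\varepsilon^{-2}$.

By (3.9), (2.6) and (3.12),
$$N_f\,\min\left(\varepsilon^{1+1/\nu},\ \varepsilon^2(1+N)^{-p}\right)\le C .$$
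Either $N\le2N_c$ or $N\le2N_f$. In both cases $N\le C(\varepsilon^{-(1+\nu)/\nu}+\varepsilon^{-2/(1-p)})$.

Finally, a failure multiplies a radius by $\tau_2$, and a success multiplies it by at most $\tau_1$. By (3.12), there are at most $C(N+1+\log(1/\varepsilon))$ failures before $K$. □

The two terms are the orders known separately for unconstrained problems with Hölder gradients [9] and with growing model Hessians [11]. The algorithm uses none of $\nu$, $p$ and $\kappa_\sigma$. For $\nu=1$ and $p=0$, the bound has the order $\varepsilon^{-2}$ obtained in [14] under full rank.

## 4 Sharpness and examples

We first show that the integral condition in A4 cannot be relaxed. The obstruction applies equally to methods that use a penalty function or a filter.

**Theorem 3.** *Let $\psi:(0,\kappa_h]\to(0,\infty)$ be nondecreasing with $\int_0^{\kappa_h}dt/\psi(t)=\infty$, and let $D>0$. There is a problem (1.1) with $n=2$ and $m=1$ that has the following properties.*

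*(a) The objective is bounded, $g$ and $A$ are bounded and uniformly continuous, (3.1) holds on $\mathbb R^2$, and there is no infeasible stationary point.*

*(b) No sequence satisfies alternative (i) of Theorem 1.*

*(c) There are no sequences $x_k,y_k,\mu_k$ with $\|x_{k+1}-x_k\|\le D$, $c(x_k)\to0$ and*
$$\|y_k-x_k\|+\|g(y_k)+A(y_k)^T\mu_k\|\to0 .$$

**Proof.** We first construct the constraint. Extend $\psi$ by the value $\psi(\kappa_h)$ to the right of $\kappa_h$, and put $\tilde\psi(t)=\int_1^2\psi(ts)\,ds$. This function is continuous, nondecreasing and bounded, and $\psi(t)\le\tilde\psi(t)\le\psi(2t)$. In particular $\int_0^1dt/\tilde\psi(t)=\infty$. The equation
$$x_1=\int_{v(x_1)}^1\frac{dt}{\tilde\psi(t)}$$
therefore defines a decreasing $C^1$ bijection $v:\mathbb R\to(0,\infty)$ with $v'=-\tilde\psi(v)$. Its derivative is bounded, continuous and monotone, and hence uniformly continuous.

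Put $c(x)=v(x_1)$. Then $\sigma=\tilde\psi(c)\ge\psi(c)$ and $\|A^Tc\|=c\,\tilde\psi(c)$. This proves (b) and the statements on $c$ in (a).

We now construct the objective. For integers $i\equiv l\pmod 3$, let
$$Q_{il}=[i-1,i+1]\times[2l,2l+1].$$
Any two of these rectangles are at distance at least 1. Choose a smooth function $\phi$ supported in $[-1,1]$ with $\sum_i\phi(t-i)=1$. Choose a smooth function $b$ supported in $[0,1]$ with $\int b=1$. Define
$$a(x)=1-6\sum_{i\equiv l\ (\mathrm{mod}\ 3)}\phi(x_1-i)\,b(x_2-2l),\qquad F(x)=\int_0^{x_2}a(x_1,t)\,dt .$$
The function $a$ has period 3 in $x_1$ and period 6 in $x_2$, and
$$\int_0^6a(x_1,t)\,dt=6-6\sum_i\phi(x_1-i)=0 .$$
Thus $F$ is smooth and doubly periodic. With $R=D+1$, put $f(x)=RF(x/R)$. This function is bounded together with all its derivatives, which completes (a). Moreover $\partial f/\partial x_2=1$ outside the rectangles $RQ_{il}$.

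Suppose that sequences as in (c) exist. Since $c$ does not depend on $x_2$, the second component of $g+A^T\mu$ is $\partial f/\partial x_2$. For large $k$, the point $y_k$ must therefore lie in one of the rectangles $RQ_{il}$. These are at distance at least $R$ from each other, while $\|y_{k+1}-y_k\|<R$ for large $k$. So the rectangle is eventually fixed and $\{x_k\}$ is bounded. As $c$ is continuous and positive, this contradicts $c(x_k)\to0$. □

Algorithm 1 and the algorithm of [21] both have steps of length at most $D=2\hat\Delta$.

The theorem also separates subsequences from the whole sequence. The proof of Lemma 6 uses the integral condition only through $t/\psi(t)\to0$. This limit holds for $\psi(t)=t\log(1/t)$ on $(0,1/e]$, although the integral diverges. On the corresponding problem, and under A2, Algorithm 1 has a subsequence with vanishing KKT residual. No method with steps at most $D$ has a vanishing residual along the whole sequence.

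The first example shows that A2 cannot be relaxed. The underlying observation goes back to Powell [19].

**Example 1.** Let $b_i>0$ satisfy $\sum_i1/(1+b_i)<\infty$, and put $R=2\sum_i1/b_i<\infty$. Take $f(x)=-R\sin(x_1/R)$, $c(x)=x_2$ and $B_k=b_{i_k}I$. Run Algorithm 1 from the origin with Cauchy steps. All iterates are feasible, and A1, A3 and A4 hold. Since $\delta_k^f>0$ and $\|g_k\|\le1$, we have $\|s_k\|\le2/b_{i_k}$. Hence $\|x_k\|\le R$ and $\chi_k\ge\cos1$ for all $k$, so both alternatives of Theorem 1 fail.

The remaining two examples concern the algorithm of [21]. In them, iteration types and equation numbers refer to that paper.

**Example 2.** Take $f(x)=x_1^2/2$ and $c(x)=x_2$. Start at $(0,1)$ with both radii larger than 1 and with $\beta\ge1/4$. Let each normal step halve $x_2$. For even $k$ take $B_k=0$ and $t_k=(1,0)$. For odd $k$ take $B_k=\operatorname{diag}(1,0)$ and $t_k=(-1,0)$.

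Each $t_k$ solves its tangential subproblem, and the requirements (2.3)–(2.6), (2.8), (2.9) and (2.14) hold. Even iterations have $\chi_k=0$, so they are $h$-type and are accepted. Odd iterations are $f$-type with $\rho_k^f=1$. The radii never decrease. All assumptions of [21] hold, and yet the noncritical point $(1,0)$ is an accumulation point.

**Example 3.** Take $f(x)=x_1^2/2$ and $c(x)=(w,x_1w)$, where $w=x_2+x_2^3$. The origin is the only KKT point. For $x_2\ne0$ the Jacobian is nonsingular, so the algorithm of [21] sets $t_k=0$. The Gauss–Newton step leaves $x_1$ unchanged and maps $x_2$ to $2x_2^3/(1+3x_2^2)$. From $(1,x_2)$ with small $x_2>0$, all these steps are accepted as $h$-type iterations. The iterates converge to the noncritical point $(1,0)$.

For this problem $\sigma(x)\ge1$ at every infeasible point. In Algorithm 1, the accepted $c$-type steps therefore have finite total length by Lemma 2. The accepted $f$-type steps reduce $|x_1|$, and $|x_2|\le u$ throughout, so the iterates are bounded. Under A2, Theorem 1 shows that they converge to the origin from every starting point.

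## 5 Conclusions

We have modified the method of Zhu and Pu by placing a trust region on the multipliers and linking its radius to the permitted constraint violation. Under A1–A4, the resulting method becomes stationary along the whole sequence in the sense of Theorem 1. It needs no penalty function, filter, rank condition, second derivatives or bound on the model Hessians. Within the setting of that theorem, the integral condition on the constraints and the series condition on the model Hessians are both sharp.

Theorem 3 uses a problem without feasible points, on which $c(x_k)\to0$ forces the iterates to be unbounded. Whether the integral condition remains necessary for bounded iterates is left open. We have not studied local convergence rates or numerical performance.
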